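# On Local Optimality and Proximity for Deviation Measures in Stochastic Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two mean-risk models for two-stage mixed-integer programs with fixed rational matrices and costs, complete and sufficiently expensive recourse, and an integrable random right-hand side. If risk is the expected excess of a target, optimality within a constant radius implies global optimality, whatever the distribution. For the semideviation with any weight in $(0,1]$ this fails, already with two integer variables, simple recourse and nine scenarios. We determine the exact order of the radius that is needed instead. We also determine the exact order of the worst-case error of local solutions under a moment bound, when first-stage right-hand sides may vary. The same construction rules out distribution-independent proximity to the continuous relaxation and, for rational weights, strongly polynomial algorithms.

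**Key Words.** Stochastic integer programming, mean-risk models, local solutions, proximity, lower bounds.

**AMS subject classifications.** 90C15, 90C11, 90C60.

## 1 Introduction

Consider the random costs

$$f(x,z):=c^\top x+\Phi(z-Tx),\qquad \Phi(t):=\min\{q^\top y: Wy=t,\ y\in Y\},\qquad Y:=\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'},\tag{1}$$

of a two-stage stochastic program. The first-stage decision $x$ ranges over a nonempty set

$$X:=\{x\in\mathbb R^m: Ax\ge b,\ x_i\in\mathbb Z\text{ for }i\in I\},$$

and $z\in\mathbb R^s$ has distribution $\mu$. The *fixed data* $A,T,W,c,q$ are rational, while $b$ is arbitrary. Throughout, $\|\cdot\|$ is the maximum norm, $t_+:=\max\{t,0\}$, and we assume

(A1) $W(Y)=\mathbb R^s$,

(A2) $\{u\in\mathbb R^s: W^\top u\le q\}\neq\emptyset$,

(A3) $\mathbb E\|z\|<\infty$.

With $Q_{\mathbb E}(x):=\mathbb Ef(x,z)$, Märkert and Schultz [13] proposed to minimize over $X$ the functions

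$$Q^\eta(x):=Q_{\mathbb E}(x)+\alpha\,\mathbb E\big(f(x,z)-\eta\big)_+,\qquad \alpha\ge0,\ \eta\in\mathbb R,\tag{2}$$

$$Q^+(x):=Q_{\mathbb E}(x)+\alpha\,\mathbb E\big(f(x,z)-Q_{\mathbb E}(x)\big)_+,\qquad 0\le\alpha\le1.\tag{3}$$

These are the expected-excess model and the semideviation model. Their third model, the central deviation with weight $\alpha/2$, coincides with (3).

In [13] the models receive identical structural results. These culminate in the stability of complete local minimizing (CLM) sets [15] at measures with a density in

$$\Delta_{p,K}:=\{\mu:\ \mathbb E\|z\|^p\le K\},\qquad p>1,\ K>0.$$

The models differ algorithmically. The mixed-integer program for (2) has two-stage block structure, whereas the mean in (3) couples the scenarios. Both [13] and [16] therefore approach (3) through (2).

We ask how far the analogy between the two models extends. Call $x\in X$ *$R$-optimal* if it minimizes the objective over $\{x'\in X:\|x'-x\|\le R\}$, and *strictly $R$-optimal* if it is the only minimizer there. In the latter case $\{x\}$ is a CLM set with respect to the open cube of radius $R$. Below, $C$ denotes constants that depend only on the fixed data. They do not depend on $b,\mu,\alpha,\eta$, and they may change from line to line.

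For (2), every $C$-optimal point is globally optimal. For (3) no radius independent of $\mu$ has this property, and we prove the following.

1. An $R$-optimal point is globally optimal as soon as
$$R\ \ge\ C\cdot\min\big\{D,\ \ 1+\operatorname{diam}\operatorname{supp}\mu,\ \ 1+\|b\|+\mathbb E\|z\|\big\}.\tag{4}$$
Here $D$ is a common denominator of the scenario probabilities, for instance the sample size of an empirical measure, and $D=\infty$ if there is none. For every rational $\alpha\in(0,1]$, none of the three terms can be replaced by a sublinear function of it.

2. On $\Delta_{p,K}$, uniformly in $b$, the error of an $R$-optimal point is $O(R^{1-p})$. For every $\alpha\in(0,1]$ this order is attained by measures with densities.

3. Some optimal solution lies within distance $CD$ of any optimal solution of the continuous relaxation, compared with distance $C$ for (2). For rational $\alpha\in(0,1]$ the order $D$ is attained.

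4. For rational $\alpha\in(0,1]$, model (3) has no strongly polynomial algorithm, even on a class of nine-scenario instances where (2) takes a bounded number of arithmetic operations. No complexity hypothesis is used.

The closest earlier work concerns block-structured integer programs. Hemmecke and Schultz [6] showed that the test sets of pure-integer expectation models are built from finitely many blocks, independently of the number of scenarios. Klein [8] gave explicit bounds. Cslovjecsek et al. [5] obtained scenario-independent proximity and a strongly polynomial algorithm with nearly linear running time. Our statements on (2) adapt these results to mixed-integer variables and general measures, and serve as the benchmark. Our examples show that all three properties are lost in (3).

Programs with linking variables and linking rows are known as 4-block programs; see [7, 9, 11] for recent algorithms and structure. For $n$ fixed integer blocks and $r$ linking rows, Chen et al. [2] bounded test vectors by $O(n^r)$ and showed that this order occurs. Their examples use linking equations that restrict feasibility. In (3) the linking row restricts nothing: it only defines the mean, which is not an integer variable, and its coefficients are the probabilities. We borrow the zero-sum argument of [2] for the term $D$ in (4). The other terms and the lower bounds need different arguments. Later stability theory for mean-risk models [3] concerns continuity in $\mu$, and does not compare local with global solutions.

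## 2 Prerequisites

Write $v\sqsubseteq v'$ if each component of $v$ lies between $0$ and the corresponding component of $v'$. A rational subspace $L$ meets each closed orthant in a cone spanned by finitely many integer vectors. We fix such vectors and call them the *generators* of $L$. Every $v\in L$ is a nonnegative combination of generators from one orthant containing $v$.

The first result goes back to [1, 4]. We include the short argument for the version we need.

**Proposition 2.1** *Consider $\min\{q^\top y:Wy=t,\ y\in Y\}$ with any rational matrix $W$. Let $y$ be optimal for this program or for its continuous relaxation. If the program is feasible for the right-hand side $t'$, then it has an optimal solution $y'$ there with $\|y'-y\|\le C(1+\|t'-t\|)$. Here $C$ depends on $W$ only.*

**Proof:** Let $y'$ be feasible for $t'$. Write $(t'-t,y'-y)=\sum_i\lambda_i(t_i,h_i)$ with generators of $\{(t,h):Wh=t\}$ from one orthant. If $t_i\ne0$, then $\lambda_i\le\|t'-t\|$. Put $h:=\sum_{t_i=0}\lfloor\lambda_i\rfloor h_i$. Since $y+h$ competes with $y$, we have $q^\top h\ge0$. So $y'-h$ is feasible, no worse than $y'$, and within the asserted distance of $y$. Compactness gives the claim. $\square$

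Let $\Phi_1,\Phi_2$ each denote $\Phi$ or the value function of its relaxation. Under (A1), (A2) it follows that

$$|\Phi_1(t)-\Phi_2(t')|\le C(1+\|t-t'\|).\tag{5}$$

Next we need Klein's lemma [8] for real vectors and arbitrarily many scenarios. The idea of intersecting simplicial cones is taken from [5].

**Lemma 2.2** *For every rational subspace $L\subseteq\mathbb R^k\times\mathbb R^l$ there is a constant $C$ with the following property. Any family of vectors $(u,v_z)\in L$ with a common first part $u$ has a decomposition*

$$(u,v_z)=\sum_{i=0}^N(u^i,v_z^i),\qquad (u^i,v^i_z)\in L,\qquad (u^i,v_z^i)\sqsubseteq(u,v_z),$$

*in which $N$ and the $u^i$ do not depend on $z$. The summands with $i\ge1$ are integral and have norm at most $C$, and $\|u^0\|\le C$.*

**Proof:** Let $\mathcal B$ consist of all sets of generators of $L$ whose first parts are linearly independent, and put $M:=|\mathcal B|$. For $B\in\mathcal B$ let $\mathcal K_B$ be the cone spanned by these first parts. For each of the finitely many intersections of such cones, fix finitely many nonzero rational vectors that span it. Scale them to have integer coordinates with respect to every $B$ in the intersection.

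Write $(u,v_z)=\sum_g\lambda_g\,g$ with generators from one orthant. Then $\lambda$ belongs to the polyhedron of all nonnegative coefficient vectors for these generators that yield the first part $u$. Hence $\lambda$ dominates a convex combination of the vertices of this polyhedron. A vertex is determined by its support, which belongs to $\mathcal B$. So $\lambda\ge\lambda^z/M$ for some vertex $\lambda^z$, with support $B_z$.

Now $u\in\bigcap_z\mathcal K_{B_z}$. Express $u$ by the spanning vectors of this intersection. If $\|u\|$ exceeds a suitable constant, one of them, say $e$, has a coefficient of at least $M$. The coordinate vector $\nu^z$ of $e$ with respect to $B_z$ is integral and satisfies $0\le\nu^z\le\lambda^z/M\le\lambda$.

Thus $\sum_g\nu^z_g\,g\sqsubseteq(u,v_z)$. This vector is integral, has first part $e$, and comes from a finite set that depends only on $L$. Subtract it and repeat. Each step lowers $\|u\|_1$ by at least one, so the process ends. $\square$

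Finally, $Q^+(x)=\rho(f(x,\cdot))$, where

$$\rho(Z):=(1-\alpha)\mathbb EZ+\alpha\,\mathbb E\max\{Z,\mathbb EZ\}=\mathbb EZ+\tfrac\alpha2\,\mathbb E|Z-\mathbb EZ|.\tag{6}$$

The first expression shows that, for $\delta\in\mathbb R$ and $U\ge0$,

$$Z'\le Z+\delta+U\quad\text{implies}\quad\rho(Z')\le\rho(Z)+\delta+2\,\mathbb EU.\tag{7}$$

Moreover, $\rho$ is strictly monotone. Indeed, if $Z'\le Z$ and $\mathbb EZ'<\mathbb EZ$, the maximum in (6) is strictly smaller for $Z'$ on the event $\{Z'\le\mathbb EZ'\}$, which has positive probability.

## 3 Optimality Radii

Let $x,x'\in X$, and let $y_z,y_z'$ be optimal second-stage solutions for $(x,z)$ and $(x',z)$. Apply Lemma 2.2 to the subspace of all

$$u=(\xi,A\xi,\theta),\qquad v=(h,w)\qquad\text{with}\qquad T\xi+Wh=0,\qquad w=c^\top\xi+q^\top h-\theta.$$

Take $\xi=x'-x$ and $h_z=y_z'-y_z$. Take $\theta=0$ for model (2), and $\theta=Q_{\mathbb E}(x')-Q_{\mathbb E}(x)$ for model (3).

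For $\Gamma\subseteq\{0,\dots,N\}$, a superscript $\Gamma$ denotes the sum of the corresponding summands. Componentwise, $A(x+\xi^\Gamma)$ lies between $Ax$ and $Ax'$, and $y_z+h_z^\Gamma$ lies between $y_z$ and $y'_z$. The integer components are integral in every summand, including the one with index $0$. Therefore

$$x+\xi^\Gamma\in X,\qquad f(x+\xi^\Gamma,z)\le f(x,z)+\theta^\Gamma+w_z^\Gamma.\tag{8}$$

As in [14], we use that a convex function $\varphi$ and numbers $w^i$ of one sign satisfy

$$\sum_i\big(\varphi(t+w^i)-\varphi(t)\big)\le\varphi\Big(t+\sum_iw^i\Big)-\varphi(t).\tag{9}$$

**Proposition 3.1** *There is a constant $C$ such that every $C$-optimal point of $Q^\eta$ is globally optimal.*

**Proof:** Since $\theta=0$, all $\theta^i$ vanish. The function $\varphi(t):=t+\alpha(t-\eta)_+$ is convex and nondecreasing. For any partition of $\{0,\dots,N\}$ into sets $\Gamma$ and any $z$, (8) and (9) give

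$$\sum_\Gamma\big(\varphi(f(x+\xi^\Gamma,z))-\varphi(f(x,z))\big)\le\varphi(f(x',z))-\varphi(f(x,z)).$$

Integration yields, for $Q=Q^\eta$,

$$\sum_\Gamma\big(Q(x+\xi^\Gamma)-Q(x)\big)\le Q(x')-Q(x).\tag{10}$$

Take the partition into singletons. If $x$ is $C$-optimal, the left-hand side is nonnegative. $\square$

**Proposition 3.2** *There is a constant $C$ such that the following holds. If $\mu$ is discrete and all its probabilities are multiples of $1/D$, then every $CD$-optimal point of $Q^+$ is globally optimal.*

**Proof:** The vectors $y_z+h_z^0$ and $y'_z-h_z^0$ are feasible second-stage solutions at $x+\xi^0$ and $x'-\xi^0$. By (5), the first fact gives $q^\top h_z^0\ge-C$ and the second gives $q^\top h_z^0\le C$. Hence $|w_z^i|\le C$ for all $i$, including $i=0$.

Put $e_i:=D\,\mathbb Ew_z^i$. These numbers sum to zero by the choice of $\theta$. They are integers for $i\ge1$, and hence also for $i=0$. Their absolute values are bounded by an integer $E\le CD$.

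Order them so that all partial sums lie in $[-E,E]$, by always following a nonzero partial sum with a term of the opposite sign. Among $2E+2$ consecutive partial sums, two coincide. Removing the terms between them and repeating, we partition $\{0,\dots,N\}$ into sets $\Gamma$ with $|\Gamma|\le2E+1$ and $\mathbb Ew_z^\Gamma=0$.

For such a set, the right-hand side of the inequality in (8) has mean $Q_{\mathbb E}(x)+\theta^\Gamma$. Monotonicity of $\rho$ gives

$$Q^+(x+\xi^\Gamma)\le Q_{\mathbb E}(x)+\theta^\Gamma+\alpha\,\mathbb E\big(f(x,z)-Q_{\mathbb E}(x)+w_z^\Gamma\big)_+ .$$

Subtract $Q^+(x)$, sum over $\Gamma$, and use (9). This proves (10) for $Q=Q^+$. Since $\|\xi^\Gamma\|\le CD$, the assertion follows. $\square$

For general measures we use steps that are available in most scenarios at once.

**Lemma 3.3** *Fix a finite set of integer vectors $(g,h)$ with $Tg+Wh=0$. There is a constant $C$, depending also on this set, with the following property. Let $y$ be an optimal second-stage solution for $(x,\bar z)$, and let $\beta\ge0$. If $y+\lambda h\ge0$ for some $\lambda\ge C(1+\beta)$, then*

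$$Q^+(x+g)\le Q^+(x)+c^\top g+q^\top h+C\,\mu\{z:\|z-\bar z\|>\beta\}.$$

**Proof:** Let $\|z-\bar z\|\le\beta$. For $C$ large, Proposition 2.1 provides an optimal $y_z$ with $\|y_z-y\|\le\lambda-1$. In a component with $h_k\le-1$ we have

$$(y_z+h)_k\ge\lambda|h_k|-(\lambda-1)-|h_k|\ge0.$$

So $y_z+h\in Y$, and $f(x+g,z)\le f(x,z)+c^\top g+q^\top h$. For all other $z$, this inequality holds up to an additive constant, by (5). Now apply (7). $\square$

**Proposition 3.4** *There is a constant $C$ such that, for all $R\ge C$ and $\bar z\in\mathbb R^s$, every $R$-optimal point $x$ of $Q^+$ satisfies*

$$Q^+(x)-\inf_XQ^+\le C\,\mathbb E\big(\|z-\bar z\|-R/C\big)_+ .\tag{11}$$

*In particular, $x$ is globally optimal if $R\ge C(1+\operatorname{diam}\operatorname{supp}\mu)$, and its error is at most $C^pKR^{1-p}$ if $\mu\in\Delta_{p,K}$.*

**Proof:** Let $x'\in X$ with $\ell:=\|x'-x\|_1>R$. Let $y,y'$ be optimal second-stage solutions for $(x,\bar z)$ and $(x',\bar z)$. Express $(x'-x,A(x'-x),y'-y)$ by generators of $\{(g,Ag,h):Tg+Wh=0\}$ from one orthant. Some generator with $g\ne0$ has a coefficient $\lambda\ge\ell/C\ge1$. For this generator,

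$$x+g\in X,\qquad x'-g\in X,\qquad y+\lambda h\ge0,\qquad y'-\lambda h\ge0.$$

Apply Lemma 3.3 to $(g,h)$ at $x$ and to $(-g,-h)$ at $x'$, with $\beta=\ell/C_1$. This is permitted if $C_1$ is a large constant and $R\ge C_1$. Adding the two inequalities and using $Q^+(x+g)\ge Q^+(x)$ gives

$$Q^+(x'-g)\le Q^+(x')+C\,\mu\{z:\|z-\bar z\|>\ell/C_1\}.$$

Replace $x'$ by $x'-g$ and repeat. Each step lowers $\ell$ by at least one. We stop at a point within distance $R$ of $x$, whose value is at least $Q^+(x)$. The accumulated error is at most

$$C\int_{R-1}^\infty\mu\{z:\|z-\bar z\|>t/C_1\}\,dt=CC_1\,\mathbb E\big(\|z-\bar z\|-(R-1)/C_1\big)_+ .$$

This proves (11). For the first special case take $\bar z\in\operatorname{supp}\mu$. For the second take $\bar z=0$ and use $(t-a)_+\le t^pa^{1-p}$ for $t\ge0$, $a>0$. $\square$

If the radius may depend on $b$, the error vanishes even for unbounded supports.

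**Proposition 3.5** *There is a constant $C$ such that every $R$-optimal point of $Q^+$ with $R\ge C(1+\|b\|+\mathbb E\|z\|)$ is globally optimal.*

**Proof:** Let $x$ be $R$-optimal and $x'\in X$. Fix finitely many integer vectors $(g_i,h_i)$ that span the cone

$$\mathcal K:=\{(g,h):Ag\ge0,\ Tg+Wh=0,\ h\ge0\},$$

and put $\delta_i:=c^\top g_i+q^\top h_i$. Adding $h_i$ to second-stage solutions shows that

$$X+g_i\subseteq X,\qquad f(\tilde x+g_i,z)\le f(\tilde x,z)+\delta_i\quad\text{for all }\tilde x\in\mathbb R^m,\ z\in\mathbb R^s.\tag{12}$$

Since $x$ is $R$-optimal, all $\delta_i$ are nonnegative. Let $G$ be the matrix whose columns are the $g_i$ with $\delta_i=0$. Put $\beta:=1+\|b\|+\mathbb E\|z\|/\varepsilon$, where the constant $\varepsilon>0$ is chosen below. Then $\mu\{z:\|z\|>\beta\}\le\varepsilon$.

*Step 1: reduction to directions of zero cost.* Let $\tilde x\in X$, and let $\tilde y$ be an optimal second-stage solution for $(\tilde x,0)$. The pair belongs to the polyhedron $\{(x,y):Ax\ge b,\ Tx+Wy=0,\ y\ge0\}$, whose recession cone is $\mathcal K$. By Cramer's rule, the pair is the sum of a point of this polyhedron of norm at most $C\|b\|$ and a vector $\sum_i\lambda_i(g_i,h_i)$ with $\lambda\ge0$.

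Suppose that $\delta_i>0$ and $\lambda_i\ge C(1+\beta)$, with $C\ge1$ from Lemma 3.3. Then $\tilde x-g_i\in X$ and $\tilde y-\lambda_ih_i\ge0$. The lemma gives

$$Q^+(\tilde x-g_i)\le Q^+(\tilde x)-\delta_i+C\varepsilon<Q^+(\tilde x),$$

provided $\varepsilon$ is small in terms of the fixed data. By (12), $\tilde y-h_i$ is optimal for $(\tilde x-g_i,0)$. So we can continue from there with $\lambda_i-1$ in place of $\lambda_i$.

No such step exists at $x$. At $x'$ we take these steps until none is left, which only lowers $Q^+(x')$. For both points, all $\lambda_i$ with $\delta_i>0$ are now at most $C\beta$. Rounding down the other $\lambda_i$ yields nonnegative integer vectors $k,k'$ with $\|x-Gk\|\le C\beta$ and $\|x'-Gk'\|\le C\beta$. Hence

$$x+d+Gk'=x'+Gk\qquad\text{for some }d\text{ with }\|d\|\le C\beta.\tag{13}$$

*Step 2: a short move in these directions suffices.* By (12), $f(\tilde x+G\kappa,z)$ is nonincreasing in the nonnegative integer vector $\kappa$. Minimizing it over $\kappa$ is an instance of (2) with $\alpha=0$, a Dirac measure, and data determined by the fixed data. So Proposition 3.1 provides an integer constant $N_0$ such that

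$$f(x+N_0G\mathbf 1,z)\le f(x,z),$$

with strict inequality unless $\kappa=0$ minimizes $f(x+G\kappa,z)$. Since $x$ is $R$-optimal and $\rho$ is strictly monotone, $\kappa=0$ is a minimizer for almost every $z$.

For such $z$, apply Proposition 2.1 to the program in $(\kappa,y)$ with matrix $(TG,W)$ and right-hand sides $z-Tx$ and $z-T(x+d)$. It shows that $f(x+d+G\kappa,z)$ has a minimizer with $\|\kappa\|\le N_1:=\lceil C\beta\rceil$. By monotonicity, $N_1\mathbf 1$ is also a minimizer. Put $x'':=x+d+N_1G\mathbf 1$. By (12) and (13), almost surely,

$$f(x'',z)\le f(x+d+Gk',z)=f(x'+Gk,z)\le f(x',z).$$

It remains to check that $x''\in X$. Integrality follows from (13). Recall that $AG\ge0$. In the zero rows of $AG$, (13) gives $Ax''=Ax'$. In the other rows, $Ax''\ge Ax$ if the constant in $N_1$ is large enough.

Finally, $\|x''-x\|\le C\beta\le R$, and so $Q^+(x)\le Q^+(x'')\le Q^+(x')$. $\square$

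Propositions 3.2, 3.4 and 3.5 together give (4).

## 4 Lower Bounds

All examples are based on one simple-recourse model. Index the five components of $z$ by $0$ and by the pairs $(i,\sigma)$ with $i\in\{1,2\}$ and $\sigma=\pm1$. Let

$$X=\mathbb Z_+^2,\qquad f(x,z)=(z_0)_++\sum_{i,\sigma}(z_{i\sigma}+\sigma x_i)_+ .\tag{14}$$

Thus $b=0$, $c=0$, $W=(I,-I)$, $q=(\mathbf 1,0)$, and the rows of $T$ are $0,\pm e_1,\pm e_2$. The second-stage variables are continuous, and (A1), (A2) hold.

The next lemma shows that the probabilities alone can give $Q^+$ a valley with a prescribed normal $a$ and a prescribed tilt $r$.

**Lemma 4.1** *Let $\alpha\in(0,1]$ and $\bar x\in\mathbb Z^2$, and let $M_1,M_2$ be positive integers. Let $a,r\in\mathbb R^2$ satisfy $a>0$, $a_1+a_2\le\frac18$ and $|r_i|\le a_i/2$. Put*

$$H:=3(M_1+M_2),\qquad Q_0:=H+4\alpha(a_1M_1+a_2M_2).$$

*There is a measure $\mu$ on nine integer points such that, in model (14),*

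$$Q^+(\bar x+g)\ \ge\ Q_0+\alpha\,r^\top g+\frac{\alpha^2}{4}\,|a^\top g|\qquad\text{for all }g\in\mathbb R^2.\tag{15}$$

*Equality holds if $a^\top g=0$ and $|g_i|\le M_i$ for $i=1,2$.*

**Proof:** Define a base scenario $\bar z$ by $\bar z_0:=H$ and $\bar z_{i\sigma}:=-M_i-\sigma\bar x_i$. For $i\in\{1,2\}$ and $\sigma,\epsilon=\pm1$, obtain $z^{i\sigma\epsilon}$ from $\bar z$ by adding $2M_i$ to component $(i,\sigma)$ and $(2\epsilon-1)M_i$ to component $0$. Give it the probability

$$\pi_{i\sigma\epsilon}:=a_i+\sigma\Big(\frac{\alpha a_i}{4}+\epsilon\,\frac{r_i-a_i}{2}\Big)\ \ge\ 0.\tag{16}$$

For fixed $i$, summation over $\sigma$ and $\epsilon$ gives

$$\sum\pi_{i\sigma\epsilon}=4a_i,\qquad\sum\sigma\pi_{i\sigma\epsilon}=\alpha a_i,\qquad\sum\epsilon\pi_{i\sigma\epsilon}=0,\qquad\sum\sigma\epsilon\pi_{i\sigma\epsilon}=2(r_i-a_i).\tag{17}$$

The base scenario receives the remaining probability $\bar\pi=1-4(a_1+a_2)\ge\frac12$.

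Let $F$ be the random variable with value $H$ at $\bar z$ and value $H+\sigma g_i+2\epsilon M_i$ at $z^{i\sigma\epsilon}$. By (14), $f(\bar x+g,\cdot)\ge F$, with equality if $|g_i|\le M_i$ for both $i$. By (17), $\mathbb EF=H+\alpha a^\top g$. Estimating $|F-\mathbb EF|\ge\epsilon(F-\mathbb EF)$ at $z^{i\sigma\epsilon}$ and using (17) again, we obtain

$$\mathbb E|F-\mathbb EF|\ \ge\ \bar\pi\alpha|a^\top g|+2(r-a)^\top g+8(a_1M_1+a_2M_2).$$

Together with (6) and the monotonicity of $\rho$, this gives (15).

If $a^\top g=0$ and $|g_i|\le M_i$, then $F-\mathbb EF=\sigma g_i+2\epsilon M_i$ has sign $\epsilon$. In that case every estimate above is an equality. $\square$

**Proposition 4.2** *Let $\alpha\in(0,1]$, and let $R,k$ be positive integers. In model (14) there are a nine-point measure and a strictly $R$-optimal point $\bar x$ of $Q^+$ with*

$$Q^+(\bar x)-\min_XQ^+\ \ge\ \frac{k\alpha^2}{64(2R+3)}.$$

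*If $\alpha$ is rational with denominator $d_\alpha$, the probabilities have the common denominator $D=128\,d_\alpha(2R+3)$. For $k=1$, all scenarios satisfy $\|z\|\le9(R+2)$.*

**Proof:** Put $n:=R+1$ and $\tau:=1/(8(2n+1))$. Apply Lemma 4.1 with

$$a=\tau(n+1,n),\qquad r=\frac{\alpha\tau}{8}(1,1),\qquad M_1=M_2=k(n+1),\qquad\bar x=(0,k(n+1)).$$

With $S:=g_1+g_2$, inequality (15) reads

$$Q^+(\bar x+g)-Q_0\ \ge\ \frac{\alpha^2\tau}{8}\big(S+2|nS+g_1|\big),\tag{18}$$

and $Q^+(\bar x)=Q_0$.

Let $g\neq0$ be integral with $\|g\|\le n-1$. If $S>0$, the bracket is positive. If $S=0$, then $g_1\ne0$ and it is positive again. If $S<0$, then $|nS+g_1|\ge n|S|-(n-1)\ge|S|$, so the bracket is at least $|S|$. Thus $\bar x$ is strictly $R$-optimal.

For $g=k(n,-n-1)$, the point $\bar x+g$ is feasible, (18) is an equality, and the bracket equals $-k$. This gives the error bound.

By (16), all probabilities are multiples of $\tau/(16d_\alpha)$. The bound on the scenarios follows from $\|\bar z\|\le6M_1$ and $\|z^{i\sigma\epsilon}-\bar z\|\le3M_i$. $\square$

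For $k=1$ and fixed rational $\alpha$, all three terms in (4) are $O(R)$, so each has the correct order. Since $D$ does not depend on $k$, the transition in Proposition 3.2 is abrupt. At a radius that is a small multiple of $D$ the error can be arbitrarily large, and at a large multiple of $D$ it is zero.

**Proposition 4.3** *There are fixed data such that the following holds for all $\alpha\in(0,1]$, $p>1$, $K>0$ and all sufficiently large integers $R$. For some $b$ with $\|b\|=O(R)$ and some $\mu\in\Delta_{p,K}$ with a density, $Q^+$ has a strictly $R$-optimal point with error at least*

$$\frac{\alpha^2}{256\cdot6^p}\,K R^{1-p}.$$

**Proof:** Put $n:=2R$ and $\tau:=K/(16(3n)^p)$. Apply Lemma 4.1 with

$$a=\tau(n,1),\qquad r=\Big(-\frac{\alpha\tau n}{16},\,0\Big),\qquad M_1=1,\qquad M_2=n,\qquad\bar x=(0,n).$$

Since $p>1$, the condition $a_1+a_2\le\frac18$ holds for large $R$. We obtain $Q^+(\bar x)=Q_0$ and

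$$Q^+(\bar x+g)-Q_0\ \ge\ \frac{\alpha^2\tau}{16}\big(-ng_1+4|ng_1+g_2|\big).$$

Let $\bar x+g\in X$ with $0<\|g\|\le n/2$. If $g_1=0$, the bracket equals $4|g_2|>0$. If $g_1\ge1$, then $|ng_1+g_2|\ge ng_1/2$, and the bracket is at least $ng_1$. So $\bar x$ is strictly $R$-optimal.

At $g=(1,-n)$ equality holds. Hence the error of $\bar x$ is at least $\alpha^2\tau n/16$, which is twice the asserted amount. Moreover,

$$\mathbb E\|z-\bar z\|^p\le4a_1\,3^p+4a_2(3n)^p\le8\tau(3n)^p=K/2.$$

To center the measure, add five first-stage variables with zero cost and the identity as their block of $T$. Fix them to $-\bar z$ by inequalities, and replace $z$ by $z-\bar z$. The costs are unchanged, the enlarged data do not depend on any parameter, and $\|b\|=\|\bar z\|=O(R)$.

Finally, add to $z$ an independent perturbation that is uniform on $[-\delta,\delta]^5$. By (7), this changes $Q^+$ by at most $5\delta$ everywhere. Strict $R$-optimality consists of finitely many strict inequalities. So for small $\delta$ it is preserved, half of the error remains, and the new measure lies in $\Delta_{p,K}$. $\square$

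Thus the rate in Proposition 3.4 is exact, and the term $\|b\|$ in Proposition 3.5 is needed. The set $\{\bar x\}$ meets the hypotheses of the stability result [13, Proposition 3.6]. These nonglobal solutions therefore survive small perturbations of $\mu$ within $\Delta_{p,K}$.

**Remark 4.4** *In Proposition 4.2, integrality can be moved to the second stage. Take $X=\mathbb R^2_+$ and add the term $2\sum_i\operatorname{dist}(x_i,\mathbb Z)$ to (14). It is the value of a mixed-integer recourse problem satisfying (A1), (A2). The original $Q^+$ is $1$-Lipschitz for $\|\cdot\|_1$, so rounding to a nearest integer point strictly improves every nonintegral point. Rounding also stays within the cube of radius $R$ around $\bar x$. Hence the conclusions remain valid.*

## 5 Algorithmic Consequences

The *continuous relaxation* of (2) or (3) drops the integer requirements in both stages. Proximity to its solutions is the basis of the algorithm in [5].

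**Proposition 5.1** *Let $x$ be optimal for the continuous relaxation of the respective model.*

*(i) Model (2) has an optimal solution within distance $C$ of $x$.*

*(ii) If $\mu$ is discrete with probabilities in $\frac1D\mathbb Z$, then model (3) has an optimal solution within distance $CD$ of $x$.*

*(iii) For every $\alpha\in(0,1]$ and every positive integer $n$, there is a nine-point measure for (14) such that model (3) and its relaxation have unique optimal solutions, at distance $n$. If $\alpha$ is rational with denominator $d_\alpha$, one can take $D=128\,d_\alpha(2n+1)$.*

**Proof:** For (i) and (ii), let $x'\in X$. Repeat the construction at the start of Section 3, using the relaxed second-stage solutions and costs at $x$. The bound on $w_z^0$ in the proof of Proposition 3.2 still holds, because (5) covers the relaxed value function.

Let $\Gamma_0=\{0\}$ in case (i). In case (ii), let $\Gamma_0$ be the set of the zero-sum partition that contains $0$. Let $\Gamma_1$ be the complement of $\Gamma_0$. The sum over $\Gamma_1$ is integral, so

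$$x+\xi^{\Gamma_0}=x'-\xi^{\Gamma_1}\in X,\qquad y_z+h_z^{\Gamma_0}=y'_z-h_z^{\Gamma_1}\in Y.$$

The pairs $(x+\xi^{\Gamma_1},y_z+h_z^{\Gamma_1})$ are feasible for the relaxation. Denote the objective by $Q$ and the relaxed objective by $\hat Q$. The derivation of (10) now gives

$$Q(x+\xi^{\Gamma_0})+\hat Q(x+\xi^{\Gamma_1})\le Q(x')+\hat Q(x).$$

Since $x$ minimizes $\hat Q$, we get $Q(x+\xi^{\Gamma_0})\le Q(x')$. So the infimum over $X$ equals the infimum within the asserted distance. It is attained because $Q$ is lower semicontinuous [13, Corollary 3.5].

For (iii), take $a$ and $r$ as in the proof of Proposition 4.2, now with $M_1=M_2=n$ and $\bar x=(0,n)$. Feasibility requires $g_1\ge0$ and $g_2\ge-n$. Put $e:=nS+g_1=(n+1)S-g_2$.

For integral $g\neq0$ with $S\ge0$, the bracket in (18) is positive as before. For integral $g$ with $S<0$, we have $e\le-(n+1)|S|+n\le-|S|$, so it is positive again. Thus $\bar x$ is the unique integer optimum.

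For real $g$, the bracket equals $(g_2+e)/(n+1)+2|e|$. Its unique minimum subject to $g_2\ge-n$ is at $g_2=-n$ and $e=0$, that is, at $g=(n^2/(n+1),-n)$. This point is feasible, and (18) is an equality there. So it gives the unique optimum of the relaxation. $\square$

One might hope to remove the coupling in (3) by a different formulation. With fixed data this is impossible.

**Corollary 5.2** *Let $\alpha\in(0,1]$. Consider an expected-excess model with fixed rational data satisfying (A1), (A2), and with first-stage variables $(x,\tilde x)$. Allow its vector $b$, integrable measure, weight and target to depend arbitrarily on $\mu$. Then for some nine-point measure $\mu$ it is not an extended formulation of (3), (14). Here an extended formulation is one whose feasible set projects onto $X$ and whose minimum over $\tilde x$ is attained and equals $Q^+(x)$ for all $x\in X$.*

**Proof:** Suppose otherwise. Take $\bar x$ from Proposition 4.2, with $R$ above the constant of Proposition 3.1 for the expected-excess model. Together with a minimizing $\tilde x$, it is $R$-optimal in that model but not globally optimal. This contradicts Proposition 3.1. $\square$

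Our last result concerns arbitrary algorithms in the arithmetic model. An *operation* is an addition, subtraction, multiplication, division or comparison of rational numbers, or rounding down. On inputs of fixed dimension, a strongly polynomial algorithm performs a bounded number of operations.

We use the following theorem of Mansour, Schieber and Tiwari [12]: no finite computation tree with the operations $+,-,\times,/,\bmod,<$ decides for all pairs of integers whether they are coprime. Rounding is covered, since rationals can be stored as pairs of integers.

**Proposition 5.3** *Fix a rational $\alpha\in(0,1]$. Consider (14) with nine integer scenarios and rational probabilities as input.*

*(i) Model (2), with a rational target as further input, can be solved with a bounded number of operations.*

*(ii) No algorithm computes the optimal value or an optimal solution of model (3) with a bounded number of operations.*

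**Proof:** The relaxation of (2) is a solvable linear program of fixed size, which we solve by enumerating its bases. By Proposition 5.1(i), it then suffices to round the solution and evaluate a bounded number of nearby integer points. This proves (i).

An optimal solution of (3) yields the optimal value in boundedly many operations, so it suffices to consider the value. Given positive integers $u,v$, apply Lemma 4.1 with

$$a=\frac{(u,v)}{8(u+v)},\qquad r=0,\qquad M_1=M_2=u+v,\qquad\bar x=(-1,u-1).$$

The scenarios, the probabilities and $Q_0$ are computed from $u,v$ in boundedly many operations. The feasible points are the $\bar x+g$ with $g$ integral, $g_1\ge1$ and $g_2>-u$. By (15), $Q^+\ge Q_0$ everywhere.

If $d:=\gcd(u,v)>1$, then $g=(v/d,-u/d)$ gives a feasible point with value $Q_0$. If $d=1$, the integer solutions of $ug_1+vg_2=0$ are the multiples of $(v,-u)$, and none of them gives a feasible point. In that case (15) yields

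$$\min_XQ^+\ge Q_0+\frac{\alpha^2}{32(u+v)}.$$

Thus $u$ and $v$ are coprime exactly when the optimal value exceeds $Q_0$. An algorithm with boundedly many operations would unfold into a finite computation tree for coprimality, contradicting [12]. $\square$

The instances in Proposition 5.3 are mixed-integer linear programs with two integer variables. They are therefore solvable in time polynomial in the bit length [10]. What is lost in passing from a target to the mean is any bound on the work that is independent of the numbers describing the distribution.

## References

[1] Blair, C.E.; Jeroslow, R.G.: The value function of a mixed integer program: I, *Discrete Mathematics* 19 (1977), 121-138.

[2] Chen, L.; Koutecký, M.; Xu, L.; Shi, W.: New bounds on augmenting steps of block-structured integer programs, arXiv:1805.03741.

[3] Claus, M.; Krätschmer, V.; Schultz, R.: Weak continuity of risk functionals with applications to stochastic programming, arXiv:1611.08434.

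[4] Cook, W.; Gerards, A.M.H.; Schrijver, A.; Tardos, É.: Sensitivity theorems in integer linear programming, *Mathematical Programming* 34 (1986), 251-264.

[5] Cslovjecsek, J.; Eisenbrand, F.; Pilipczuk, M.; Venzin, M.; Weismantel, R.: Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity, arXiv:2012.11742.

[6] Hemmecke, R.; Schultz, R.: Decomposition of test sets in stochastic integer programming, *Mathematical Programming* 94 (2003), 323-341.

[7] Jansen, K.; Ohnesorge, F.; Wambsganz, C.: A fixed-parameter algorithm for 4-block integer programming, arXiv:2609.23711.

[8] Klein, K.-M.: About the complexity of two-stage stochastic IPs, arXiv:1901.01135.

[9] Koutecký, M.; Lassota, A.; Ligthart, K.: 4-block integer programming is in FPT, arXiv:2609.26746.

[10] Lenstra, H.W.: Integer programming with a fixed number of variables, *Mathematics of Operations Research* 8 (1983), 538-548.

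[11] Ligthart, K.: Value functions of separable convex integer programs are periodically convex, arXiv:2606.30330.

[12] Mansour, Y.; Schieber, B.; Tiwari, P.: A lower bound for integer greatest common divisor computations, *Journal of the ACM* 38 (1991), 453-471.

[13] Märkert, A.; Schultz, R.: On deviation measures in stochastic integer programming, *Operations Research Letters* 33 (2005), 441-449. Numbering follows the preprint of May 10, 2004.

[14] Murota, K.; Saito, H.; Weismantel, R.: Optimality criterion for a class of nonlinear integer programs, *Operations Research Letters* 32 (2004), 468-472.

[15] Robinson, S.M.: Local epi-continuity and local optimization, *Mathematical Programming* 37 (1987), 208-222.

[16] Venkatachalam, S.; Ntaimo, L.: Absolute semi-deviation risk measure for ordering problem with transportation cost in supply chain, arXiv:1605.08391.
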